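# Existence of sparse coarse propagators for linear Parareal and MGRIT: Monotone schemes and advection–diffusion with rough velocities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The temporal approximation property (TAP) measures the $\ell^2$-convergence of two-level Parareal and multigrid-reduction-in-time (MGRIT) for a given coarse propagator. This paper asks how many nonzeros a coarse propagator needs in order to satisfy it. For monotone schemes on $n$ cells of comparable volume, we bound this number through an average dissipation time, without assuming normality or smoothness. We apply the bound to upwind Euler discretizations of advection–diffusion on uniform grids in two and three dimensions. If diffusion reaches across about one cell per coarse step, then $O(\varphi^{-2}n\log^3 n)$ nonzeros give convergence factor $\varphi$, for every divergence-free velocity, coarsening factor $k$, and number of time steps. The coarse propagator is again monotone, and both error and residual contract on the coarse time grid. Extensions cover time-dependent velocities and multilevel W-cycles. Some dissipation hypothesis is necessary: for a recirculating scheme with at most $3n$ nonzeros, a TAP constant of $1/2$ requires at least $kn/8$. The results establish existence and do not address setup cost.

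## 1 Background

Parareal [1] and MGRIT [2] replace $k$ steps of a fine propagator $\Phi$ by one step of a cheaper propagator $\Psi$. Southworth [3] showed that the worst-case residual reduction in $\ell^2$ is governed by the TAP. Southworth, Mitchell, Hessenthaler and Danieli [4] added formulas for time-dependent problems, and argued that multilevel methods call for contraction in every single iteration. Their advection–diffusion experiments show that eigenvalue bounds can be misleading, depending on the flow. These works start from a given pair $(\Phi,\Psi)$. Here we fix $\Phi$ and ask: *how sparse can a matrix $\Psi$ be and still satisfy the TAP?*

For advection, both rediscretization [5] and spatial coarsening [6] meet known obstructions. Effective coarse propagators have been found by Fourier optimization for constant coefficients [7], and by correcting the truncation error of semi-Lagrangian schemes [8]. These constructions rely on translation invariance or smoothness.

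Graph sparsification [9, 10] needs neither. Its closest notions are unit-circle approximation [11], which contains the same phase $e^{\mathrm ix}$ as the TAP, and singular-value approximation [12]. Directed sparsifiers of optimal size have recently been obtained [13, 14]. However, these results control energy norms, and they do not imply the TAP (Remark 1).

Section 2 bounds the number of nonzeros needed for the TAP itself. Section 3 applies the bound to advection–diffusion, including time-dependent and multilevel problems, and gives a lower bound. We know of no earlier result that gives the TAP for arbitrary divergence-free velocities with sparsity independent of $k$.

The proof removes entries by repeated partial coloring, following Reis and Rothvoss [15, 16], with linear constraints as in [17, 18]. The additional ingredient is a regularity estimate valid for every monotone matrix (Lemma 2). It is modeled on the Alexandrov–Bakelman–Pucci argument (see [19] for a discrete version) and uses the equal-mass partitions of [20]. It is related in spirit to the regularity of solutions in harmonic coordinates [21].

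## 2 Sparse two-level convergence

### 2.1 A framework for monotone schemes

Consider $n$ cells with volumes $\pi_i\in[1,\kappa]$. Norms, adjoints and singular values refer to the inner product $\langle u,v\rangle=\sum_i\pi_iu_i\bar v_i$, which is Euclidean on a uniform mesh. Constants $C$ depend only on $\kappa$, and $\operatorname{nnz}$ counts nonzero entries.

We call a matrix $Q$ *monotone* if, entrywise,
$$Q\ge0,\qquad Q\mathbf 1\le\mathbf 1,\qquad Q^*\mathbf 1\le\mathbf 1 .$$
Such a scheme preserves positivity, obeys a maximum principle, and creates no mass. Jensen's inequality gives $\|Q\|\le1$. Products and adjoints of monotone matrices are monotone. The case of interest is $Q=\Phi^k$.

Let $I_L$ be the lower shift on $N_c$ coarse time points (C-points), and set
$$A_\Delta=I-I_L\otimes Q,\qquad B_\Delta=I-I_L\otimes\Psi .$$
With F-relaxation, error and residual propagation on C-points are given by [4, §2.1]
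$$\widetilde{\mathcal E}_F=I-B_\Delta^{-1}A_\Delta,\qquad \widetilde{\mathcal R}_F=I-A_\Delta B_\Delta^{-1}.$$
The operators $\widetilde{\mathcal E}_{FCF}$ and $\widetilde{\mathcal R}_{FCF}$ have an additional right factor $I-A_\Delta$, of norm at most one. After one iteration the full residual is supported on C-points. The first iteration also involves ideal restriction, whose norm is at most $\sqrt k$ when $\|\Phi\|\le1$.

**Definition 1 (TAP [3]).** The matrix $\Psi$ satisfies the TAP with constant $\varphi$ if
$$\|(\Psi-Q)v\|\le\varphi\,\|(I-e^{\mathrm ix}\Psi)v\|\qquad\text{for all }v\in\mathbb C^n,\ x\in\mathbb R. \tag{1}$$

Conserved modes must be set aside before dissipation is measured. Call a real orthogonal projection $\Pi$ *admissible* if it commutes with $Q$, and every vector in its range is constant on the support of each row and each column of $Q$. The choice $\Pi=0$ is always admissible. If $Q\mathbf 1=Q^*\mathbf 1=\mathbf 1$, so is the projection onto constants.

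**Definition 2 (Dissipation time).** Let $\Pi$ be admissible, and suppose that the singular values $\sigma_1,\dots,\sigma_n$ of $Q(I-\Pi)$ are less than one. Define
$$\Gamma=\frac1n\sum_{l=1}^n\frac1{1-\sigma_l^2},\qquad \Lambda=1+\log(n\Gamma).$$

Because $\Gamma$ is an average, it can be small even when the slowest mode survives for very many coarse steps.

### 2.2 Sparsity and the temporal approximation property

**Theorem 1 (Sparse coarse propagators).** *Let $Q$ be monotone, let $\Pi$, $\Gamma$ and $\Lambda$ be as in Definition 2, and let $0<\varphi<1$. There is a monotone matrix $\Psi$, supported within the support of $Q$, with $\Psi\mathbf 1=Q\mathbf 1$, $\Psi^*\mathbf 1=Q^*\mathbf 1$ and*
$$\operatorname{nnz}(\Psi)\le C\,\varphi^{-2}\,n\,\Lambda^2(\Lambda+\Gamma), \tag{2}$$
*such that, for all $v$ and $x$,*
$$\|(\Psi-Q)v\|\le\tfrac\varphi2\|(I-e^{\mathrm ix}Q)v\|,\qquad \|(\Psi-Q)^*v\|\le\tfrac\varphi2\|(I-e^{\mathrm ix}Q^*)v\|. \tag{3}$$

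*Proof.* See the appendix. ∎

**Corollary 1.** *This $\Psi$ satisfies the TAP with constant $\varphi$. For every $N_c$, the operators $\widetilde{\mathcal E}_F$, $\widetilde{\mathcal R}_F$, $\widetilde{\mathcal E}_{FCF}$ and $\widetilde{\mathcal R}_{FCF}$ have norm at most $\varphi$.*

*Proof.* Put $D=\Psi-Q$ and $\varepsilon=\varphi/2$, so that $\varepsilon/(1-\varepsilon)\le\varphi$. Substituting $\|(I-e^{\mathrm ix}Q)v\|\le\|(I-e^{\mathrm ix}\Psi)v\|+\|Dv\|$ into (3) gives (1).

Admissibility and $D\mathbf 1=D^*\mathbf 1=0$ give $D\Pi=D^*\Pi=0$. For any matrix $D$ with $D\Pi=0$,
$$\|Dv\|\le\varepsilon\|(I-e^{\mathrm ix}Q)v\|\ \text{ for all }v,x\quad\Longrightarrow\quad\|(I_L\otimes D)A_\Delta^{-1}\|\le\varepsilon . \tag{4}$$
Indeed, the matrix on the right is a section of the block Toeplitz operator with symbol $e^{\mathrm ix}D\sum_{t\ge0}e^{\mathrm itx}Q^t(I-\Pi)$. The series inverts $I-e^{\mathrm ix}Q$ on $\ker\Pi$, so the symbol has norm at most $\varepsilon$.

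Thus $Y=(A_\Delta-B_\Delta)A_\Delta^{-1}$ has norm at most $\varepsilon$, and $\widetilde{\mathcal R}_F=I-(I-Y)^{-1}$ has norm at most $\varphi$. The second inequality in (3), with time reversed, gives $\|A_\Delta^{-1}(A_\Delta-B_\Delta)\|\le\varepsilon$. This bounds $\widetilde{\mathcal E}_F$ in the same way. The FCF bounds follow from $\|I-A_\Delta\|\le1$. ∎

*Remark 1 (Why spectral sparsifiers do not suffice).* Let $Q=I-L/4$, where $L$ is the Laplacian of a cycle of even length $n$. Form $\Psi$ by giving the edges weights $1+\varepsilon$ and $1-\varepsilon$ alternately. This is an $O(\varepsilon)$-approximation in each of the senses of [9–12]. However, the slowest nonconstant Fourier mode $v$ satisfies
$$\|(\Psi-Q)v\|=\varepsilon\cot(\pi/n)\,\|(I-Q)v\| .$$
The TAP would bound this ratio by $\varphi/(1-\varphi)$. It therefore fails for any fixed $\varphi<1$ once $n$ is large.

### 2.3 Regularity without smoothness

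The failure in Remark 1 occurs because the rows of $\Psi$ have the wrong first moments. For smooth problems, Taylor's theorem identifies the moments that must be matched. Here we derive a substitute for an arbitrary monotone matrix, with a logarithmic number of moments per row. Below, $H$ is a real Hilbert space with norm $|\cdot|$.

**Lemma 1.** *Let $\mathcal Y\subset H$ consist of $M$ points. For each $y\in\mathcal Y$ there are a number $f(y)$, a vector $b_y$ with $|b_y|\le\sqrt{2\log M}$, and a subspace $W_y$ of dimension at most $4\log M$, such that*
$$f(z)-f(y)-\langle b_y,z-y\rangle\ \ge\ \tfrac12\operatorname{dist}(z-y,W_y)\qquad\text{for all }y,z\in\mathcal Y. \tag{5}$$

*Proof.* Assume $M\ge2$, and let $\gamma$ be the standard Gaussian measure on the span of $\mathcal Y$. As in [20], minimize the convex function
$$J(f)=\int\max_{y}\big(\langle p,y\rangle-f(y)\big)\,d\gamma(p)+\frac1M\sum_yf(y).$$
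Adding a constant to $f$ does not change $J$, and $J(f)\ge M^{-1}\sum_yf(y)$ when $\min f=0$. Hence a minimizer exists.

Let $\mathcal C_y$ be the convex set of $p$ for which the maximum is attained at $y$. Ties have measure zero, so $\partial J/\partial f(y)=1/M-\gamma(\mathcal C_y)$. At the minimizer, every $\mathcal C_y$ therefore has measure $1/M$.

Let $p$ have law $\gamma$ conditioned on $\mathcal C_y$, with mean $b_y$ and covariance eigenvalues $\nu_l$. The relative entropy of this law with respect to $\gamma$ is $\log M$. Since Gaussians maximize entropy for a given covariance,
$$\log M\ \ge\ \tfrac12|b_y|^2+\tfrac12\sum_l(\nu_l-1-\log\nu_l).$$
All terms are nonnegative, which bounds $|b_y|$. Each $\nu_l\le1/4$ contributes more than $1/4$. The corresponding eigenvectors thus span a space $W_y$ of dimension at most $4\log M$.

By the definition of $\mathcal C_y$, the random variable $Z=f(z)-f(y)-\langle p,z-y\rangle$ is nonnegative. For $z\ne y$ it has a log-concave density, because marginals of log-concave densities are log-concave [22]. A nonnegative random variable with a log-concave density satisfies $\mathbb EZ^2\le2(\mathbb EZ)^2$ [23]. Hence
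$$\mathbb EZ\ge(\operatorname{Var}Z)^{1/2}\ge\tfrac12\operatorname{dist}(z-y,W_y),$$
which is (5). ∎

For a grid function $U=(U_1,\dots,U_n)$ with values in $H$, write $(\Psi U)_i=\sum_j\Psi_{ij}U_j$ and $\|U\|^2=\sum_i\pi_i|U_i|^2$. Operators on $H$ act on each value separately.

**Lemma 2 (Regularity).** *Let $\Psi$ be monotone, $U$ an $H$-valued grid function, $S$ an orthogonal operator on $H$, and $T\ge1$ an integer. Put $M=n(T+1)+1$. There are subspaces $V_i\subset H$ of dimension at most $1+4\log M$ such that*
$$\sum_{i,j}\pi_i\Psi_{ij}\operatorname{dist}(U_j,V_i)\ \le\ 6\sqrt{\log M}\,\sum_i\pi_i\Big(|(\Psi U)_i-SU_i|+\frac{|U_i|}T\Big). \tag{6}$$

*Proof.* Apply Lemma 1 to the set consisting of $0$ and the points $y_{i,t}=S^{-t}U_i$, $0\le t\le T$. It has at most $M$ elements. Subtract $f(0)+\langle b_0,\cdot\rangle$ from $f$, and subtract $b_0$ from every $b_y$. This preserves (5), and now $|b_y|\le\beta:=2\sqrt{2\log M}$. Taking $y=0$ or $z=0$ in (5) gives $0\le f(y)\le\beta|y|$.

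For $0\le t<T$, define
$$V_{i,t}=S^{t+1}\big(W_{y_{i,t}}+\mathbb R\,y_{i,t}\big),\qquad a_{i,t}=\sum_j\Psi_{ij}\operatorname{dist}(U_j,V_{i,t}).$$
Set $y=y_{i,t}$ in (5). Average over $z$, giving weight $\Psi_{ij}$ to $y_{j,t+1}$ and the remaining weight to $0$. The mean of $z-y$ is $S^{-t-1}((\Psi U)_i-SU_i)$, so
$$\tfrac12a_{i,t}\le\sum_j\Psi_{ij}f(y_{j,t+1})-f(y_{i,t})+\beta\,|(\Psi U)_i-SU_i| .$$

Multiply by $\pi_i$ and sum over $i$ and $t$. Since $f\ge0$ and $\sum_i\pi_i\Psi_{ij}\le\pi_j$, the terms involving $f$ telescope to at most
$$\sum_j\pi_jf(y_{j,T})\le\beta\sum_j\pi_j|U_j|.$$
For each $i$, choose $V_i=V_{i,t}$ with $t$ minimizing $a_{i,t}$. Dividing by $T$ and using $2\beta\le6\sqrt{\log M}$ gives (6). ∎

Thus the values seen by row $i$ lie close to a space of logarithmic dimension, with an error controlled by the residual $\Psi U-SU$. The TAP asks for an estimate in terms of a residual of this kind.

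## 3 The sparsity bounds in practice

### 3.1 Sparsity and dissipation

Consider $u_t+Lu=0$, where $L$ has nonpositive off-diagonal entries, $L\mathbf 1\ge0$ and $L^*\mathbf 1\ge0$. By an *Euler step* we mean either $\Phi=(I+\delta tL)^{-1}$, or $\Phi=I-\delta tL$ with $\delta t\max_iL_{ii}\le1/2$. Both are monotone.

We use Horn's inequality [24, §3.3]: for $p>0$ and decreasingly ordered singular values,
$$\sum_l\sigma_l(M_1\cdots M_t)^p\le\sum_l\big(\sigma_l(M_1)\cdots\sigma_l(M_t)\big)^p. \tag{7}$$

**Proposition 1.** *Let $Q$ be a product of $k$ Euler steps, with possibly different operators $L$ that commute with an admissible projection $\Pi$. Suppose that each satisfies $\langle Lv,v\rangle\ge\langle L_0v,v\rangle$ for real $v\in\ker\Pi$, where $L_0$ is self-adjoint and positive definite on $\ker\Pi$, with eigenvalues $\zeta_1\le\zeta_2\le\cdots$. Then*
$$\Gamma\le1+\frac1{nk\,\delta t}\sum_l\frac1{\zeta_l}.$$

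*Proof.* Work on $\ker\Pi$. For backward Euler, $\|\Phi^{-1}v\|^2\ge\|v\|^2+2\delta t\langle L_0v,v\rangle$. For forward Euler, $\Phi$ is the mean of $I$ and the contraction $I-2\delta tL$, so $\|\Phi v\|^2\le\|v\|^2-\delta t\langle L_0v,v\rangle$. In both cases $\sigma_l(\Phi)^2\le(1+\delta t\zeta_l)^{-1}$.

Expand $(1-\sigma^2)^{-1}$ as a geometric series and apply (7) to each power. The result follows from
$$\big(1-(1+\delta t\zeta_l)^{-k}\big)^{-1}\le1+(k\,\delta t\,\zeta_l)^{-1},$$
since each dimension of the range of $\Pi$ contributes $1$ to $n\Gamma$. ∎

Only the symmetric part of $L$ enters. The bound is unaffected by recirculation or by ill-conditioned eigenvectors.

### 3.2 Test case: upwind advection–diffusion

Consider
$$u_t+\nabla\cdot(\mathbf vu)-\nabla\cdot(a\nabla u)=0$$
on the unit square or cube, with $n\ge2$ equal cells of width $h$. Use first-order upwind fluxes and the standard cell-centered diffusion stencil, with face diffusion coefficients at least $\alpha>0$. The only assumption on the velocity is that its face fluxes sum to zero around each cell. Impose either homogeneous Dirichlet conditions, with $\Pi=0$, or impermeable no-flux walls, with $\Pi$ the projection onto constants.

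**Theorem 2.** *For this discretization with Euler steps, suppose that*
$$\alpha\,k\,\delta t\ge h^2/10. \tag{8}$$
*Let $0<\varphi<1$. The following hold with an absolute constant $C$.*

*(i) If the coefficients are independent of time, there is a monotone $\Psi$ with at most $C\varphi^{-2}n\log^3n$ nonzeros that satisfies all conclusions of Corollary 1.*

*(ii) If the coefficients vary arbitrarily from step to step, subject to the assumptions above, there are monotone coarse propagators $\Psi_1,\dots,\Psi_{N_c-1}$ for which the four operators in Corollary 1 have norm at most $\varphi$. Together they have at most $C\varphi^{-2}nN_c\log^3(nN_c)$ nonzeros.*

*Proof.* The upwind matrix has nonpositive off-diagonal entries and nonnegative row and column sums. Its symmetric part is therefore positive semidefinite. Proposition 1 applies with $L_0=-\alpha\Delta_h$, whose eigenvalues on $\ker\Pi$ satisfy
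$$\frac{4\alpha}{h^2}\sum_r\sin^2\Big(\frac{\pi j_rh}2\Big)\ge4\alpha|j|^2 .$$
Here the multi-indices $j$ are distinct and nonzero, with $0\le j_r\le1/h$. In two and three dimensions, $n^{-1}\sum_j|j|^{-2}\le Ch^2\log n$. By (8), $\Gamma\le C\log n$. Theorem 1 now gives (i).

For (ii), the subdiagonal blocks of $I-A_\Delta$ are products of $k$ Euler steps [4, §2.1]. Apply Theorem 1 to the entire monotone matrix $I-A_\Delta$, of order $nN_c$, with the admissible projection $I\otimes\Pi$. The relevant singular values are those of its blocks, together with zeros. Hence again $\Gamma\le C\log n$.

Because supports can only shrink, the resulting matrix is block subdiagonal, and it defines $I-B_\Delta$. At $x=0$, (3) bounds both $(A_\Delta-B_\Delta)A_\Delta^{-1}$ and $A_\Delta^{-1}(A_\Delta-B_\Delta)$ by $\varphi/2$. We conclude as in Corollary 1. ∎

Condition (8) holds for every $k$ under the advection-dominated scaling $\alpha=0.1h$, $\delta t=h$ of [4], and it becomes weaker as $k$ grows.

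Numerical diffusion can also be used. For pure advection with inflow boundaries, upwinding gives the hypothesis of Proposition 1 with the Dirichlet operator $L_0=-\alpha\Delta_h$ and $\alpha=\frac h4\min_{\rm faces}|\mathbf v\cdot\mathbf n|$. The same proof applies whenever this $\alpha$ satisfies (8), as it does for the constant oblique flow of [4] with $\delta t=h$.

### 3.3 Multilevel convergence in every iteration

In a multilevel method, each coarse solve begins with a first iteration, so the norm of ideal restriction cannot be ignored [4, §2.4]. For fixed $k$, it can be absorbed by choosing $\varphi$ small.

**Corollary 2.** *In the setting of Theorem 2(i), coarsen by $k\ge2$ on each of any number of levels. There are monotone coarse propagators, each with at most $Ck^3n\log^3n$ nonzeros, for which the W-cycle with F-relaxation and an exact coarsest solve has residual propagation of norm at most $1/(4\sqrt k)$. The bound holds on all time points and in every iteration.*

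*Proof.* Put $Q_\ell=\Phi^{k^\ell}$, $\Psi_0=\Phi$ and $\varepsilon=1/(32k^{3/2})$. For $\ell\ge1$, condition (8) holds with $k^\ell$ in place of $k$. Choose $\Psi_\ell$ satisfying (3) for $Q_\ell$ with $\varphi/2=\varepsilon$. It has the stated sparsity.

Let $D=\Psi_\ell-Q_\ell$ and $|w|=1$. For $z^k=w$, the vector $v_z=\sum_{j=0}^{k-1}z^jQ_\ell^jv$ satisfies $(I-zQ_\ell)v_z=(I-wQ_{\ell+1})v$. Applying (3) to $v_z$ and averaging the squares over the $k$ roots gives
$$\sum_{j=0}^{k-1}\|DQ_\ell^jv\|^2\le\varepsilon^2\|(I-wQ_{\ell+1})v\|^2 .$$
Now $\Psi_\ell^k-Q_{\ell+1}=\sum_{j=0}^{k-1}\Psi_\ell^{k-1-j}DQ_\ell^j$ and $\|\Psi_\ell\|\le1$. Therefore
$$\|(\Psi_\ell^k-\Psi_{\ell+1})v\|\le(\sqrt k+1)\,\varepsilon\,\|(I-wQ_{\ell+1})v\| .$$
Apply (4) with $Q=Q_{\ell+1}$, both to this difference and to $\Psi_{\ell+1}-Q_{\ell+1}$. The two-level operator $\widetilde{\mathcal R}_\ell$ between levels $\ell$ and $\ell+1$ then satisfies
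$$\|\widetilde{\mathcal R}_\ell\|\le\frac{2\sqrt k\,\varepsilon}{1-\varepsilon}\le\frac1{8k}.$$

Let $\mathcal R_\ell$ denote residual propagation of the W-cycle on level $\ell$. Two recursive cycles replace $B_\Delta^{-1}$ by $B_\Delta^{-1}(I-\mathcal R_{\ell+1}^2)$. The nonzero rows of $\mathcal R_\ell$ are thus
$$\big(\widetilde{\mathcal R}_\ell+(I-\widetilde{\mathcal R}_\ell)\mathcal R_{\ell+1}^2\big)R_{\rm ideal},\qquad\|R_{\rm ideal}\|\le\sqrt k .$$
Hence $\|\mathcal R_\ell\|\le\sqrt k\,\big(\tfrac1{8k}+2\|\mathcal R_{\ell+1}\|^2\big)$. Induction from the coarsest level finishes the proof. ∎

### 3.4 Test case: recirculation with little dissipation

Sparsity of $\Phi$ cannot replace the bound on $\Gamma$. In the next example, material circulates around closed loops of length $k$, which exchange mass at a single station.

**Proposition 2.** *Let $k\ge2$, $0<\varphi<1$ and $\theta=1-\varphi$. For some $n$ there is a doubly stochastic $\Phi$ with $\operatorname{nnz}(\Phi)\le3n$ such that every real matrix $\Psi$ satisfying (1) for $Q=\Phi^k$, even just at $x=0$, has*
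$$\operatorname{nnz}(\Psi)\ge\theta kn/4 .$$
*For a suitable admissible $\Pi$, this $Q$ has $\Gamma\le(128\varphi^2k+4)/\theta^2$.*

*Proof.* Put $s=\lceil(128\varphi^2k^2+2k)/\theta^2\rceil$ and $K=k+s$. Let $L$ be the Laplacian of the complete bipartite graph between $k$ hubs and a set $J$ of $s$ other vertices. Set $Q_0=I-L/K$ and $n=kK$, and define
$$\Phi(v_1,\dots,v_k)=(Q_0v_k,v_1,\dots,v_{k-1}).$$
Then $\operatorname{nnz}(\Phi)\le n+2ks\le3n$, and $Q=I\otimes Q_0$. Let $\Pi$ project onto blockwise constants. The remaining eigenvalues of $Q$ are $1-k/K$, $1-s/K$ and $0$. Hence $\Gamma\le K/k$, which gives the stated bound.

Fix one block. If $v$ is supported on $J$ and has sum zero, then $(I-Q)v=(k/K)v$, and $Qv$ vanishes at the hubs. By (1),
$$\|(\Psi-Q)v\|\le\frac{\varphi k}{\theta K}\|v\|.$$
So the restriction to $J$ of any hub row of $\Psi$ lies within distance $\varphi k/(\theta K)$ of its mean vector.

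Call a hub row *thin* if at least $s/2$ of these entries vanish. Its mean is then at most $\sqrt{2/s}\,\varphi k/(\theta K)$ in modulus. With $b=(I-\Psi)\mathbf 1_J$, each thin row $i$ therefore satisfies
$$(1-\varphi^2)|b_i|\le2\theta\sqrt{2s}\,\frac{\varphi k}{\theta K}\le\frac\theta4\cdot\frac sK .$$

The vector $a=(I-Q)\mathbf 1_J$ equals $-s/K$ at the hubs and $k/K$ on $J$. Inequality (1) gives $\|a-b\|\le\varphi\|b\|$, and completing the square yields $\|a-(1-\varphi^2)b\|\le\varphi\|a\|$. If there are $q$ thin rows, it follows that
$$q(1-\theta/4)^2\le\varphi^2k(1+k/s)\le(1-\theta)^2(1+\theta/2)\,k\le(1-\theta)(1-\theta/4)^2k .$$
Thus at least $\theta k$ rows in each block have more than $s/2\ge K/4$ nonzeros. Summing over the $k$ blocks proves the claim. ∎

For $\varphi\le1/2$, applying any such $\Psi$ as a sparse matrix costs as much as $k$ fine steps, up to a constant. If also $k\ge\varphi^{-2}$, the lower bound is at least a constant times $\varphi^{-2}n\Gamma$. The dependence of (2) on $\Gamma$ and $\varphi$ is therefore sharp up to the logarithmic factors.

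## 4 Conclusion

For monotone schemes, the number of nonzeros needed to satisfy the TAP is controlled by an average dissipation time. Under condition (8), upwind advection–diffusion in two and three dimensions admits coarse propagators of nearly linear size, for any divergence-free velocity. They give contraction in $\ell^2$ however large the coarsening factor, and they extend to time-dependent and multilevel problems.

The proof starts from $\Phi^k$ and does not supply an inexpensive setup algorithm. Positivity is essential to Lemma 2, so the higher-order discretizations and the wave equation studied in [4] are not covered. We do not know whether the logarithms in Theorem 2 are necessary.

## 5 Appendix: Proofs

This appendix proves Theorem 1. We use two published results.

**Partial coloring** (Rothvoss [15], subspace form). There are absolute constants $c_1,c_2\in(0,1)$ and $m_0$ with the following property. Let $m\ge m_0$, and let $E\subset\mathbb R^m$ be a subspace of codimension at most $c_1m$. Let $\mathcal K\subset E$ be closed, convex and symmetric, with standard Gaussian measure at least $1/2$ in $E$. Then $\mathcal K\cap[-1,1]^m$ contains a point with at least $c_2m$ coordinates equal to $\pm1$.

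**Matrix Laplace bound** (Tropp [25, Theorem 3.6.1]). For independent random self-adjoint matrices $X_i$ and $\vartheta>0$,
$$\mathbb E\,\lambda_{\max}\Big(\sum_iX_i\Big)\le\frac1\vartheta\log\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{\vartheta X_i}\Big). \tag{9}$$

We also use the fact that the mean of a nonnegative quadratic form in a centered Gaussian vector is linear and increasing in the covariance. In particular, it cannot increase when a standard Gaussian on a subspace is replaced by one on a smaller subspace.

### 5.1 Removing the phase

Put $\tau=n\Gamma$ and $G_t=Q^t(I-\Pi)$ for $t\ge0$. Definition 2 gives $(1-\sigma_l^2)^{-1}\le\tau$. Together with (7), this yields
$$\|G_t\|^2\le e^{-t/\tau},\qquad\|G_t\|_{\rm HS}^2\le\sum_l\sigma_l^{2t}, \tag{10}$$
where HS denotes the Hilbert–Schmidt norm and $0^0=1$. Define weights and a seminorm by
$$\omega_t=\sqrt{t+1}+\frac{t+1}{\sqrt\tau}\quad(t\ge-1),\qquad\mathcal N(D)^2=\sup_{\|g\|=1}\sum_{t\ge0}\omega_t^2\|DG_tg\|^2 .$$
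For real $D$, the supremum is the same over real and complex $g$. The weights satisfy
$$0\le\omega_t-\omega_{t-1}\le\frac{\omega_t}{t+1}\quad(t\ge0),\qquad\sum_{t\ge0}\omega_t^{-2}\le\sum_{j\ge1}\min\Big(\frac1j,\frac\tau{j^2}\Big)\le3\Lambda .$$

If $D\Pi=0$ and $g=(I-e^{\mathrm ix}Q)v$, then $Dv=\sum_te^{\mathrm itx}DG_tg$. By Cauchy–Schwarz,
$$\|Dv\|\le\sqrt{3\Lambda}\;\mathcal N(D)\,\|(I-e^{\mathrm ix}Q)v\| . \tag{11}$$
It therefore suffices to make $\mathcal N(\Psi-Q)$ and its adjoint counterpart small.

To connect $\mathcal N$ with Lemma 2, take $H=\ell^2(\mathbb Z;\mathbb R^n)$ and the shift $(Sy)_t=y_{t+1}$. Regard a list $g=(g_1,\dots,g_n)$ of real vectors as an $\mathbb R^n$-valued grid function. Let $U[g]$ be the $H$-valued grid function whose component at time $t$ is $\omega_tG_tg$ for $t\ge0$, and zero otherwise. Then $U=U[g]$ satisfies $\|DU\|\le\mathcal N(D)\|g\|$. By (10),
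$$\|U\|\le C\tau\|g\|,\qquad\|QU-SU\|^2=\sum_{t\ge0}(\omega_t-\omega_{t-1})^2\|G_tg\|^2\le C\Lambda\|g\|^2 . \tag{12}$$

Let $\overline U=U[g]$ with $g$ an orthonormal basis. Define the linear functional
$$\mathcal V(\Psi)=\sum_{i,j}\pi_i\Psi_{ij}\,|\overline U_j-(Q\overline U)_i|^2 .$$
Expanding the square and using monotonicity of $Q$ gives
$$\mathcal V(Q)\le\|\overline U\|^2-\|Q\overline U\|^2=\sum_{t\ge0}(\omega_t^2-\omega_{t-1}^2)\|G_t\|_{\rm HS}^2 .$$
Since $\omega_t^2-\omega_{t-1}^2\le2\omega_t^2/(t+1)\le4(1+(t+1)/\tau)$, we obtain
$$\mathcal V(Q)\le4\sum_l\Big(\frac1{1-\sigma_l^2}+\frac1{\tau(1-\sigma_l^2)^2}\Big)\le8n\Gamma . \tag{13}$$

### 5.2 A large space of small perturbations

If $\Psi$ has $m$ nonzeros, index $\xi\in\mathbb R^m$ by their positions. Write $\Psi\circ\xi$ for the entrywise product.

**Lemma 3.** *Let $0<\eta<1$. Let $\Psi$ be monotone with $m\ge9\Lambda n/\eta$ nonzeros, $\mathcal N(\Psi-Q)\le1$ and $\mathcal V(\Psi)\le8n\Gamma$. There is a subspace $E\subset\mathbb R^m$ of codimension at most $7\eta m$ such that a standard Gaussian vector $\xi$ in $E$ satisfies*
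$$\mathbb E\,\mathcal N(\Psi\circ\xi)^2\le C\eta^{-2}\Lambda(\Lambda+\Gamma)\,n/m .$$

*Proof.* Let $X_i=X_i(\xi)$ be the positive semidefinite operator on $\mathbb R^n$ defined by
$$\langle X_iv,v\rangle=\pi_i\sum_{t\ge0}\omega_t^2\,\big|\big((\Psi\circ\xi)G_tv\big)_i\big|^2 .$$
It depends only on row $i$ of $\xi$. With $X=\sum_iX_i$, we have $\mathcal N(\Psi\circ\xi)^2=\lambda_{\max}(X)$.

*Step 1: one test operator.* Let $Z\succeq0$ have trace one. Write $Z=\sum_l\langle\cdot,g_l\rangle g_l$ and $U=U[g]$. Then $\|g\|=1$ and $\operatorname{tr}(ZX)=\|(\Psi\circ\xi)U\|^2$. By (12) and $\mathcal N(\Psi-Q)\le1$, we have $\|\Psi U-SU\|\le C\sqrt\Lambda$.

Apply Lemma 2 with $T=\lceil\tau\rceil$. Here $M\le4\tau^2$, so $\log M\le2\Lambda$ and $\dim V_i\le9\Lambda$. By (6), (12) and Cauchy–Schwarz, the numbers $a_{ij}=\Psi_{ij}\operatorname{dist}(U_j,V_i)$ satisfy
$$\sum_{i,j}a_{ij}\le a:=C\Lambda\sqrt n .$$

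Impose the conditions
$$\xi_{ij}=0\ \text{ whenever }a_{ij}>\frac a{\eta m},\qquad\sum_j\xi_{ij}\Psi_{ij}U_j\perp V_i\ \text{ for each }i .$$
These are at most $\eta m+9\Lambda n\le2\eta m$ linear conditions, each involving a single row. On the resulting subspace, $U_j$ can be replaced in row $i$ by its component orthogonal to $V_i$. For a standard Gaussian vector in this subspace,
$$\mathbb E\operatorname{tr}(ZX)\le\kappa\sum_{a_{ij}\le a/(\eta m)}a_{ij}^2\le\frac{\kappa a^2}{\eta m}=:\mu .$$

*Step 2: all test operators.* Consider covariances $\Sigma$ that are block diagonal with respect to the rows of $\Psi$, with $0\preceq\Sigma\preceq I$ and $\operatorname{tr}(I-\Sigma)\le2\eta m$. They form a compact convex set. For $\xi\sim N(0,\Sigma)$, the quantity $\mathbb E\operatorname{tr}(ZX)$ is bilinear in $(\Sigma,Z)$. By Step 1 and the minimax theorem, a single such $\Sigma$ gives $\mathbb EX\preceq\mu I$.

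Let $E'$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at least $1/2$. It is a direct sum over rows and has codimension at most $4\eta m$. Its orthogonal projection is at most $2\Sigma$. Hence
$$\mathbb EX\preceq2\mu I \tag{14}$$
for a standard Gaussian vector in any subspace of $E'$.

*Step 3: individual rows.* Let $m_i$ be the number of nonzeros in row $i$, and let $\mathcal V_i$ be the contribution of that row to $\mathcal V(\Psi)$. Empty rows can be ignored. Put
$$\bar a_{ij}=\Psi_{ij}|\overline U_j-(Q\overline U)_i|,\qquad\bar a_i=\sum_j\bar a_{ij}.$$
Cauchy–Schwarz gives $\pi_i\bar a_i^2\le\mathcal V_i$. Define $E\subset E'$ by the following conditions:

- $\sum_j\xi_{ij}\Psi_{ij}=0$ for each $i$;
- $\xi_{ij}=0$ whenever $\bar a_{ij}>\bar a_i/(\eta m_i)$;
- row $i$ of $\xi$ vanishes whenever $\mathcal V_i>8n\Gamma m_i/(\eta m)$.

Each item imposes at most $\eta m$ conditions, so $E$ has codimension at most $7\eta m$. It is again a direct sum over rows. For a standard Gaussian vector in $E$, the $X_i$ are therefore independent. By the first condition,
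$$\operatorname{tr}X_i=\pi_i\Big|\sum_j\xi_{ij}\Psi_{ij}\big(\overline U_j-(Q\overline U)_i\big)\Big|^2 .$$
By the other two, either $X_i=0$ or
$$\mathbb E\operatorname{tr}X_i\le\frac{\mathcal V_i}{\eta m_i}\le\frac{8n\Gamma}{\eta^2m}=:r .$$

*Step 4: concentration.* A nonnegative quadratic form $q$ in a centered Gaussian vector satisfies $\mathbb Eq^p\le(2p-1)!!\,(\mathbb Eq)^p$ for integers $p\ge1$. This follows by diagonalization and Minkowski's inequality. Apply it to $\operatorname{tr}X_i$ and to $\langle X_iv,v\rangle$. Since $X_i^p\preceq(\operatorname{tr}X_i)^{p-1}X_i$, Hölder's inequality gives
$$\mathbb EX_i^p\preceq(2p-1)!!\,r^{p-1}\,\mathbb EX_i\preceq p!\,(2r)^{p-1}\,\mathbb EX_i .$$

With $\vartheta=1/(4r)$, we obtain $\mathbb Ee^{\vartheta X_i}\preceq I+2\vartheta\,\mathbb EX_i$, and hence $\log\mathbb Ee^{\vartheta X_i}\preceq2\vartheta\,\mathbb EX_i$. Now (9) and (14) yield
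$$\mathbb E\lambda_{\max}(X)\le4\mu+4r\log n .$$
Substituting the values of $\mu$ and $r$ proves the lemma. ∎

### 5.3 Proof of Theorem 1

The matrix $Q^*$ is monotone and has the same $\Pi$ and $\Gamma$. Let $\mathcal N_*$ and $\mathcal V_*$ be the objects of Section 5.1 built from $Q^*$. Fix $\eta=c_1/15$, and put
$$m_*=C_*\varphi^{-2}n\Lambda^2(\Lambda+\Gamma),\qquad\varepsilon_*=\frac{\varphi}{2\sqrt{3\Lambda}}<1 .$$
Here $C_*$ is a sufficiently large constant depending only on $\kappa$. In particular, $m_*\ge\max(m_0,9\Lambda n/\eta)$.

Starting from $\Psi=Q$, we remove entries while maintaining three properties:

1. $\Psi\ge0$ is supported within the support of $Q$, with $\Psi\mathbf 1=Q\mathbf 1$ and $\Psi^*\mathbf 1=Q^*\mathbf 1$.
2. $\mathcal V(\Psi)=\mathcal V(Q)$ and $\mathcal V_*(\Psi^*)=\mathcal V_*(Q^*)$.
3. $\mathcal N(\Psi-Q)\le\varepsilon_*$ and $\mathcal N_*(\Psi^*-Q^*)\le\varepsilon_*$.

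Suppose that $m=\operatorname{nnz}(\Psi)>m_*$. By these properties and (13), Lemma 3 applies to both $(Q,\Psi)$ and $(Q^*,\Psi^*)$. Since $(\Psi\circ\xi)^*=\Psi^*\circ\xi^T$, both resulting subspaces can be regarded as subspaces of the same $\mathbb R^m$.

Intersect them, and impose the $2n+2$ linear conditions under which adding $\Psi\circ\xi$ preserves the equalities in properties 1 and 2. The resulting space $E$ has codimension at most $14\eta m+2n+2\le c_1m$. By Lemma 3 and Markov's inequality, the closed symmetric convex set
$$\mathcal K=\big\{\xi\in E:\ \mathcal N(\Psi\circ\xi)^2+\mathcal N_*((\Psi\circ\xi)^*)^2\le\delta_m^2\big\},\qquad\delta_m^2=C\Lambda(\Lambda+\Gamma)\frac nm,$$
has Gaussian measure at least $1/2$ in $E$. This constant $C$ does not depend on $C_*$.

Partial coloring provides $\xi\in\mathcal K\cap[-1,1]^m$ with at least $c_2m$ coordinates equal to $\pm1$. After changing its sign if necessary, at least $c_2m/2$ coordinates equal $-1$. Replace $\Psi$ by $\Psi+\Psi\circ\xi$. Properties 1 and 2 persist, and the number of nonzeros falls to at most $(1-c_2/2)m$.

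Each seminorm in property 3 grows by at most $\delta_m$. The values of $m$ used so far decrease at least geometrically and all exceed $m_*$. The accumulated growth is therefore at most
$$\delta_{m_*}\sum_{j\ge0}(1-c_2/2)^{j/2}\le\frac{C\varphi}{\sqrt{C_*\Lambda}}\le\varepsilon_*$$
for $C_*$ large. Thus property 3 persists as well.

The process stops with $\operatorname{nnz}(\Psi)\le m_*$, which is (2). By property 1, $\Psi$ is monotone and $(\Psi-Q)\Pi=(\Psi-Q)^*\Pi=0$. Property 3 and (11), applied to $Q$ and to $Q^*$, give (3). ∎

## References

1. J.-L. Lions, Y. Maday, G. Turinici. Résolution d'EDP par un schéma en temps "pararéel". *C. R. Acad. Sci. Paris Sér. I* 332 (2001).
2. R. D. Falgout, S. Friedhoff, Tz. V. Kolev, S. P. MacLachlan, J. B. Schroder. Parallel time integration with multigrid. *SIAM J. Sci. Comput.* 36 (2014).
3. B. S. Southworth. Necessary conditions and tight two-level convergence bounds for Parareal and multigrid reduction in time. *SIAM J. Matrix Anal. Appl.* 40 (2019).
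4. B. S. Southworth, W. Mitchell, A. Hessenthaler, F. Danieli. Tight two-level convergence of linear Parareal and MGRIT: Extensions and implications in practice. arXiv:2010.11879.
5. H. De Sterck, S. Friedhoff, O. A. Krzysik, S. P. MacLachlan. Multigrid reduction-in-time convergence for advection problems: A Fourier analysis perspective. arXiv:2208.01526.
6. J. Angel, S. Götschel, D. Ruprecht. Impact of spatial coarsening on Parareal convergence for the linear advection equation. arXiv:2111.10228.
7. H. De Sterck, R. D. Falgout, S. Friedhoff, O. A. Krzysik, S. P. MacLachlan. Optimizing multigrid reduction-in-time and Parareal coarse-grid operators for linear advection. *Numer. Linear Algebra Appl.* 28 (2021).
8. H. De Sterck, R. D. Falgout, O. A. Krzysik. Fast multigrid reduction-in-time for advection via modified semi-Lagrangian coarse-grid operators. *SIAM J. Sci. Comput.* 45 (2023).
9. J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41 (2012).
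10. M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford, A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. arXiv:1611.00755.
11. A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford, S. Vadhan. High-precision estimation of random walks in small space. *FOCS* 2020.
12. A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. arXiv:2301.13541.
13. E. Anand. Optimal-size directed singular-value sparsifiers in nearly linear time. arXiv:2611.14342.
14. R. Peng, S. Sachdeva, P. Zhang, Y. Zhao. Nested effective resistance partitions and Eulerian sparsification. arXiv:2612.03239.
15. T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.* 46 (2017).
16. V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA* 2020.
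17. A. Jambulapati, V. Reis, K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. *SODA* 2024.
18. L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.
19. H.-J. Kuo, N. S. Trudinger. Linear elliptic difference inequalities with random coefficients. *Math. Comp.* 55 (1990).
20. F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20 (1998).
21. H. Owhadi, L. Zhang. Metric-based upscaling. *Comm. Pure Appl. Math.* 60 (2007).
22. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34 (1973).
23. S. Karlin, F. Proschan, R. E. Barlow. Moment inequalities of Pólya frequency functions. *Pacific J. Math.* 11 (1961).
24. R. A. Horn, C. R. Johnson. *Topics in Matrix Analysis.* Cambridge University Press, 1991.
25. J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8 (2015).
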